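# The Least Kinetic Energy Needed to Juggle a Stick with Normal Impulses

Claude

*Autonomous unpublished manuscript*

## Abstract

A slender stick is kept aloft in three-dimensional space by impulses normal to its axis. Its tilt from the vertical is at most $\beta^*<\pi/2$ at every strike, and its mean time of flight is at least $\tau$. We determine the least time-averaged kinetic energy over all such motions, periodic or not, for every $\beta^*$ and $\tau$. For small $\tau$, the minimum is attained by a spatial orbit of Khandelwal, Kant and Mukherjee. At an explicit first threshold the optimal motion becomes planar. If $\beta^*<\pi/4$, there is a second threshold beyond which the optimal motion alternates long and short flights, and the factor gained over all rotationally symmetric orbits can be arbitrarily large. The minimizer is unique up to symmetry among periodic motions, and its impulses always act on the stick. We also bound the translational energy in terms of the rotational energy and the strike rate. Every rotationally symmetric orbit attains this second bound. The proofs use a storage function that is a truncated cubic in the axial velocity of the stick.

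## Nomenclature

| Symbol | Meaning |
|---|---|
| $g$, $\mathbf e_z$ | gravitational acceleration, upward unit vector |
| $m$, $\ell$, $J$ | mass, length and transverse moment of inertia of the stick |
| $\rho$ | radius of gyration $\sqrt{J/m}$, with $0<\rho\le\ell/2$ |
| $\mathbf h$, $\mathbf v$ | position and velocity of the center-of-mass, which is the midpoint of the stick |
| $\mathbf n$ | unit vector along the stick |
| $t_k$, $\delta_k$ | time of the $k$-th strike, time of flight $t_{k+1}-t_k$ |
| $\mathbf I_k$, $r_k$ | impulse, signed distance of its point of application from the center-of-mass |
| $\beta^*$, $c$, $s$ | largest tilt allowed at a strike, $\cos\beta^*$, $\sin\beta^*$ |
| $\theta$ | half the angle between the axes at consecutive strikes |
| $\tau$ | lower bound on the mean time of flight |

## 1 Introduction

In nonprehensile manipulation, the motion of an object does part of the job of a grasp [7, 8]. A tilted stick is a clear example. Forces normal to the stick cannot balance the axial component of its weight, so the stick can stay aloft only if it keeps moving. We ask how much motion is needed when the juggler can strike only so often.

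Schaal and Atkeson [10] studied open-loop juggling of a stick. Kant and Mukherjee [2, 3] modeled and stabilized planar juggling between two symmetric configurations. Khandelwal, Kant and Mukherjee [4] treated the spatial problem. For each tilt $\beta^*$ they found a family of rotationally symmetric orbits, indexed by the time of flight $\delta^*$ and the precession angle $\Delta\alpha^*\in(0,\pi]$, and stabilized them by linear feedback. The family joins planar juggling to steady precession on a hoop. Khandelwal and Mukherjee [5] later found and stabilized planar orbits with two alternating times of flight. These works construct particular motions. To our knowledge, no lower bound has been given that compares them with all other ways of juggling the stick.

We give such a bound for the mean kinetic energy, which measures the mean-square speed of the material of the stick. The net work of the impulses would not distinguish the orbits of [4], since it vanishes on all of them. The competing motions have normal impulses, tilt at most $\beta^*$ at the strikes, and mean time of flight at least $\tau$. Within this class we prove the following.

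- The least mean kinetic energy is given by an explicit formula (Theorem 1). As $\tau$ increases, the optimal motion is first spatial, then planar with equal flights, and finally, if $\beta^*<\pi/4$, planar with unequal flights.
- In the last regime no orbit of [4] minimizes the total kinetic energy. The best of them exceeds the minimum by a factor that tends to $(1+3\cot^2\beta^*)/4$ as $\tau\to\infty$.
- Every orbit of [4] has the least translational energy possible for its strike rate and rotational energy (Theorem 2).

The optimal motions belong to the families found in [4, 5]. The contribution here is the matching lower bound, together with the thresholds and the uniqueness that follow from it.

The proof uses a storage function in the sense of Willems [11]. Such functions are a standard way to certify optimal steady or periodic operation [1, 12], and the work lies in finding one. The impulse is eliminated by projecting the velocity onto the stick, as was done for planar motion in [5]. We call the uneven rhythm a *gallop*, by analogy with collisional models of animal gaits [9].

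Section 2 states the problem and Section 3 collects the dynamics. The lower bound is proved in Section 4 and matched in Section 5. Section 6 gives numerical values, Section 7 treats special cases, and Section 8 concludes.

## 2 Problem Description

Fix $\beta^*\in(0,\pi/2)$. The stick is struck at times $t_1<t_2<\cdots$, with $t_k\to\infty$. The functions $\mathbf h$ and $\mathbf n$ are continuous, and we write $\mathbf h_k=\mathbf h(t_k)$ and $\mathbf n_k=\mathbf n(t_k)$. Between strikes,

$$\dot{\mathbf h}=\mathbf v,\qquad \dot{\mathbf v}=-g\mathbf e_z,\qquad \ddot{\mathbf n}=-|\dot{\mathbf n}|^2\mathbf n. \tag{1}$$

The angular momentum is $J\,\mathbf n\times\dot{\mathbf n}$, so the velocity jumps at a strike satisfy

$$m\,\Delta\mathbf v=\mathbf I_k,\qquad J\,\Delta\dot{\mathbf n}=r_k\mathbf I_k,\qquad \mathbf I_k\cdot\mathbf n_k=0,\qquad |r_k|\le \ell/2. \tag{2}$$

These are the equations of [4] in vector form.

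**Definition 1.** Let $T_N=t_{N+1}-t_1$ and $\tau>0$. A solution of (1)–(2) is *$\tau$-admissible* if

$$\mathbf n_k\cdot\mathbf e_z\ge\cos\beta^*\quad\text{for all }k,\qquad \liminf_{N\to\infty}T_N/N\ge\tau. \tag{3}$$

In [4] every strike occurs at tilt exactly $\beta^*$. Definition 1 also permits smaller tilts, tumbling flights, aperiodic timing and unbounded trajectories.

We use the notation

$$\langle F\rangle_N=\frac1{T_N}\int_{t_1}^{t_{N+1}}F\,dt,\qquad K=\frac m2|\mathbf v|^2+\frac J2|\dot{\mathbf n}|^2 .$$

The problem is to minimize $\liminf_N\langle K\rangle_N$ over all $\tau$-admissible motions.

## 3 System Dynamics

In Sections 3 and 4, and in all proofs, the unit of length is chosen so that $g=1$. The theorems and numerical values are stated in physical units.

### 3.1 Axial Velocity and Flight Phase

By (2), the scaled axial velocity

$$w_k=\mathbf v(t_k^\pm)\cdot\mathbf n_k/c$$

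is the same before and after the strike. Consider flight $k$, with duration $\delta=\delta_k$ and mean velocity $\mathbf u=\mathbf u_k=(\mathbf h_{k+1}-\mathbf h_k)/\delta$. Define

$$a=\frac{\mathbf u\cdot\mathbf n_k}{c},\qquad b=\frac{\mathbf u\cdot\mathbf n_{k+1}}{c},\qquad \eta=b-a,\qquad \zeta=a+\frac\delta2,\qquad \zeta'=b-\frac\delta2 . \tag{4}$$

The flight begins with velocity $\mathbf u+\delta\mathbf e_z/2$ and ends with velocity $\mathbf u-\delta\mathbf e_z/2$. Hence (3) gives

$$w_k\ge\zeta,\qquad w_{k+1}\le\zeta',\qquad \eta=\delta+\zeta'-\zeta . \tag{5}$$

Each inequality in (5) is an equality exactly when the corresponding tilt is $\beta^*$. The angle $2\theta$ between $\mathbf n_k$ and $\mathbf n_{k+1}$ satisfies $0\le\theta\le\beta^*$.

We give rotation an arbitrary weight $\sigma>0$ and set

$$L_\sigma=\tfrac12\left(|\mathbf v|^2+\sigma^2|\dot{\mathbf n}|^2\right),\qquad A_k=\int_{t_k}^{t_{k+1}}L_\sigma\,dt .$$

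Thus $K=mL_\rho$. The path of $\mathbf n$ has length at least $2\theta$. Integrating $|\mathbf v|^2$ and applying the Cauchy–Schwarz inequality to $|\dot{\mathbf n}|$ gives

$$A_k\ge\frac\delta2|\mathbf u|^2+\frac{\delta^3}{24}+\frac{2\sigma^2\theta^2}{\delta}. \tag{6}$$

Equality holds exactly when $\mathbf n$ traverses the shortest arc at constant speed.

### 3.2 Periodic Patterns

The orbits of [4] and [5] can be described together. Let $0<q\le\tau^2$ and $0<\theta\le\beta^*$, and suppose that $q=\tau^2$ or $\theta=\beta^*$. Define $\Delta\alpha\in(0,\pi]$ by $\sin(\Delta\alpha/2)=\sin\theta/s$, and let $\mathbf p_k=(\cos k\Delta\alpha,\sin k\Delta\alpha,0)$. The pattern $\mathcal O(\tau,q,\theta)$ is

$$\delta_k=\tau+(-1)^k\sqrt{\tau^2-q},\qquad \mathbf n_k=s\,\mathbf p_k+c\,\mathbf e_z,\qquad \mathbf h_k=\frac{qc}{4\sin^2\theta}\,\mathbf n_k, \tag{7}$$

with $\mathbf n$ following the shortest arc in each flight. Consecutive times of flight have sum $2\tau$ and product $q$.

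To verify (2), put

$$\mathbf d_k=\frac{\mathbf n_{k+1}-\mathbf n_k}{\delta_k}+\frac{\mathbf n_{k-1}-\mathbf n_k}{\delta_{k-1}} .$$

Its azimuthal component is $s\sin\Delta\alpha\,(1/\delta_k-1/\delta_{k-1})$, which vanishes by assumption. Hence

$$\mathbf d_k=-\frac{4\tau\sin^2\theta}{qs}\,\mathbf p_k .$$

The unit vector $\mathbf f_k=s\,\mathbf e_z-c\,\mathbf p_k$ is normal to the stick. The jumps at $t_k$ are

$$\Delta\mathbf v=\frac{qc}{4\sin^2\theta}\mathbf d_k+\tau\mathbf e_z=\frac\tau s\,\mathbf f_k,$$

$$\Delta\dot{\mathbf n}=\frac{2\theta}{\sin2\theta}\big[\mathbf d_k-(\mathbf d_k\cdot\mathbf n_k)\mathbf n_k\big]=\frac{4\tau c\,\theta\tan\theta}{qs}\,\mathbf f_k .$$

Both are produced by the inputs

$$\mathbf I_k=\frac{m\tau}{s}\,\mathbf f_k,\qquad r=\frac{4\rho^2c\,\theta\tan\theta}{q}. \tag{8}$$

The pattern is therefore $\tau$-admissible whenever $r\le\ell/2$. Its tilt is less than $\beta^*$ between strikes, so it also obeys the striking rule of [4].

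Over two flights, $\sum 1/\delta_k=2\tau/q$ and $\sum\delta_k^3=8\tau^3-6\tau q$. The time averages are thus

$$\langle|\mathbf v|^2\rangle=\frac{\tau^2}3-\frac q4+\frac{qc^2}{4\sin^2\theta},\qquad \langle|\dot{\mathbf n}|^2\rangle=\frac{4\theta^2}q . \tag{9}$$

**Remark 1.** For $q=\tau^2$, (7)–(8) is the rotationally symmetric orbit of [4, Eq. (36)] with $\delta^*=\tau$ and $\Delta\alpha^*=\Delta\alpha$. For $q<\tau^2$, it is a planar 2-periodic orbit of [5]. These latter orbits are the gallops.

## 4 Lower Bound

### 4.1 An Auxiliary Convex Function

For $q>0$, define

$$H(q)=\min_{0<\theta\le\beta^*}\left[\frac{qc^2}{8\sin^2\theta}+\frac{2\sigma^2\theta^2}{q}\right]. \tag{10}$$

Also define

$$Q(\theta)=\frac{4\sigma}{c}\sqrt{\frac{\theta\sin^3\theta}{\cos\theta}},\qquad q_1=Q(\beta^*),\qquad q_2=\frac{4\sigma\beta^*}{\sqrt{\cot^2\beta^*-1}}, \tag{11}$$

with the convention $q_2=\infty$ when $\beta^*\ge\pi/4$. The function $Q$ increases strictly from zero.

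**Lemma 1.** *The minimizer $\theta(q)$ in (10) is unique. It equals $Q^{-1}(q)$ for $q\le q_1$ and $\beta^*$ for $q\ge q_1$. The function $H$ is $C^1$ and strictly convex, and the numbers*

$$\kappa(q)=8H'(q),\qquad \mu(q)=H(q)-qH'(q)$$

*are positive. Moreover, $q_1<q_2$ and*

$$\kappa(q)\le\min\{1,2c^2\}\qquad\text{for } q\le q_2. \tag{12}$$

*If $q_2$ is finite, then $\kappa(q_2)=1$.*

*Proof.* The $\theta$-derivative of the bracket in (10) is

$$\frac{c^2\cos\theta}{4q\sin^3\theta}\left[Q(\theta)^2-q^2\right].$$

This identifies the minimizer, which is continuous in $q$. By the envelope theorem, $H$ is $C^1$ and

$$H'(q)=\frac{c^2}{8\sin^2\theta}-\frac{2\sigma^2\theta^2}{q^2},\qquad \theta=\theta(q).$$

Hence $\mu=4\sigma^2\theta^2/q>0$, and

$$\kappa(q)=\begin{cases}c^2\,\dfrac{1-\theta\cot\theta}{\sin^2\theta},& q\le q_1,\\[2ex] \cot^2\beta^*-\dfrac{16\sigma^2\beta^{*2}}{q^2},& q\ge q_1.\end{cases}$$

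The function $(1-\theta\cot\theta)/\theta^2$ is a power series in $\theta^2$ with positive coefficients, and $\theta/\sin\theta$ is increasing. So $(1-\theta\cot\theta)/\sin^2\theta$ increases strictly from $1/3$ to $1$ on $(0,\pi/2)$.

It follows that $\kappa$ increases strictly from $c^2/3$ to $\cot^2\beta^*$, and that $\kappa(q_1)<c^2<1$. It reaches $1$ exactly when $\beta^*<\pi/4$, and then does so at $q_2>q_1$.

Finally, $\min\{1,\cot^2\beta^*\}\le2c^2$, because either $c^2\ge1/2$ or $s^2\ge1/2$. This gives (12). ∎

### 4.2 Cost of One Flight

**Lemma 2.** *Fix a finite $q\in(0,q_2]$, and let $\mu=\mu(q)$ and $\kappa=\kappa(q)$. Every flight of an admissible motion satisfies*

$$A_k\ge\mu|\eta|+\frac{1-\kappa}{24}\delta^3+\frac\kappa{24}\left[\delta^3+3\delta\eta^2+\frac32\delta(a+b)^2\right]. \tag{13}$$

*If equality holds and $\eta\ne0$, then $\delta|\eta|=q$, $\theta=\theta(q)$, equality holds in (6), and $\mathbf u$ lies in the span of $\mathbf n_k$ and $\mathbf n_{k+1}$.*

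*Proof.* The vectors $\mathbf n_{k+1}-\mathbf n_k$ and $\mathbf n_{k+1}+\mathbf n_k$ are orthogonal, with lengths $2\sin\theta$ and $2\cos\theta\le2$. Projecting $\mathbf u$ on them gives

$$|\mathbf u|^2\ge\frac{c^2\eta^2}{4\sin^2\theta}+\frac{c^2(a+b)^2}{4}. \tag{14}$$

If $\theta=0$, then $\eta=0$ and the first term is omitted.

For $\eta\ne0$, the definition of $H$ and its tangent line at $q$ give

$$\frac{\delta c^2\eta^2}{8\sin^2\theta}+\frac{2\sigma^2\theta^2}\delta\ \ge\ |\eta|\,H(\delta|\eta|)\ \ge\ \mu|\eta|+\frac\kappa8\delta\eta^2 . \tag{15}$$

The inequality between the two outer expressions is trivial for $\eta=0$.

Substitute (14) and (15) in (6), and use $c^2/8\ge\kappa/16$ from (12). This yields (13). Equality forces equality in (6), (14) and (15). The stated conditions then follow from the strict convexity of $H$ and the uniqueness of $\theta(q)$. ∎

### 4.3 A Cubic Storage Function

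Averaging (13) directly does not suffice, because a juggler may concentrate $\eta$ in very short flights, where $\delta\eta^2$ is small. The next lemma accounts for every such choice.

Let $P(\zeta)=6\tau^2\zeta-2\zeta^3$, and define

$$S(\zeta)=\begin{cases}P(\zeta),&|\zeta|\le\tau,\\ 4\tau^3\operatorname{sgn}\zeta,&|\zeta|\ge\tau.\end{cases}$$

The function $S$ is odd and nondecreasing. It satisfies $S>P$ on $(\tau,\infty)$ and $S<P$ on $(-\infty,-\tau)$.

**Lemma 3.** *For all $\delta>0$ and all real $a,b$, with $\eta,\zeta,\zeta'$ as in (4),*

$$\delta^3+3\delta\eta^2+\frac32\delta(a+b)^2\ \ge\ 12\tau^2\delta-8\tau^3+S(\zeta')-S(\zeta). \tag{16}$$

*Equality implies $a+b=0$ and $\delta+\eta=2\tau$.*

*Proof.* Fix $\delta$, and let $F(a,b)$ be the left side minus the right side. We make two reductions.

First, if $b<a$, replace both numbers by their mean. This preserves $a+b$ and reduces $\eta^2$ to zero. It does not decrease $S(\zeta')-S(\zeta)$. Hence $F$ strictly decreases.

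Second, suppose $a\le b$, and project both numbers onto the interval $[-\tau-\delta/2,\ \tau+\delta/2]$. This preserves their order and the values $S(\zeta)$ and $S(\zeta')$. The projection is odd and 1-Lipschitz, so neither $|b-a|$ nor $|a+b|$ increases. Their squares sum to $2(a^2+b^2)$, so one of them strictly decreases if either point moves. In that case $F$ strictly decreases.

It therefore suffices to prove both assertions when

$$-\tau-\delta/2\le a\le b\le\tau+\delta/2 .$$

Here $\eta\ge0$, $\zeta\ge-\tau$ and $\zeta'\le\tau$. Consequently,

$$S(\zeta')-S(\zeta)\le P(\zeta')-P(\zeta). \tag{17}$$

Since $\zeta'-\zeta=\eta-\delta$ and $\zeta'+\zeta=a+b$,

$$P(\zeta')-P(\zeta)=6\tau^2(\eta-\delta)-\tfrac12(\eta-\delta)^3-\tfrac32(\eta-\delta)(a+b)^2 .$$

Put $X=(\delta+\eta)/2>0$. Using the identity $\delta^3+3\delta\eta^2+\tfrac12(\eta-\delta)^3=4X^3$, we obtain

$$\begin{aligned}F&\ge 4X^3-12\tau^2X+8\tau^3+\tfrac32\eta(a+b)^2\\ &=4(X-\tau)^2(X+2\tau)+\tfrac32\eta(a+b)^2\ \ge\ 0 .\end{aligned}$$

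Suppose $F=0$. Then $X=\tau$, and $a+b=0$ if $\eta>0$. If $\eta=0$, then $\delta=2\tau$, $\zeta=a+\tau$ and $\zeta'=a-\tau$. Equality in (17) requires $\zeta\le\tau$ and $\zeta'\ge-\tau$, so $a=b=0$. ∎

### 4.4 Cost of Many Flights

Choose

$$q^*=\min\{\tau^2,q_2\},\qquad \theta^*=\theta(q^*),\qquad \mu=\mu(q^*),\qquad \kappa=\kappa(q^*), \tag{18}$$

and set

$$\mathcal E_\sigma=\mu+\frac{(1+3\kappa)\tau^2}{24},\qquad \lambda=\frac{(1+3\kappa)\tau^2}{12},\qquad W(\zeta)=\mu\zeta+\frac{\kappa}{24}S(\zeta).$$

The storage function $W$ is odd and strictly increasing.

**Proposition 1.** *There is a constant $C$, depending only on $\sigma$, $\tau$ and $\beta^*$, such that every $\tau$-admissible motion satisfies*

$$\sum_{k=1}^N A_k\ \ge\ \mathcal E_\sigma T_N+\lambda(T_N-N\tau)-C\qquad\text{for all }N. \tag{19}$$

*In particular, $\liminf_N\langle L_\sigma\rangle_N\ge\mathcal E_\sigma$.*

*Proof.* Estimate the three terms of (13) using, respectively,

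$$|\eta|\ge\delta+\zeta'-\zeta,\qquad \delta^3\ge3\tau^2\delta-2\tau^3,$$

and Lemma 3. Their coefficients are nonnegative by Lemma 1. The result is

$$A_k\ge\mathcal E_\sigma\delta_k+\lambda(\delta_k-\tau)+W(\zeta')-W(\zeta).$$

By (5) and the monotonicity of $W$,

$$D_k:=A_k-\mathcal E_\sigma\delta_k-\lambda(\delta_k-\tau)\ \ge\ W(w_{k+1})-W(w_k). \tag{20}$$

It remains to control the end terms. If $D_k<0$, then (6) gives $|\mathbf u|^2+\delta^2/12<2(\mathcal E_\sigma+\lambda)$. Throughout that flight,

$$|\mathbf v|\le|\mathbf u|+\delta/2\le2\sqrt{|\mathbf u|^2+\delta^2/12}.$$

Hence $|w_k|$ and $|w_{k+1}|$ are at most $M=\sqrt{8(\mathcal E_\sigma+\lambda)}/c$.

If none of $D_1,\dots,D_N$ is negative, their sum is nonnegative. Otherwise, discard the terms before the first negative one and after the last negative one, and sum (20) over the remaining block. In either case $\sum_{k\le N}D_k\ge-2W(M)$, which is (19) with $C=2W(M)$. Divide by $T_N$ and use (3) to obtain the last assertion. ∎

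**Remark 2.** The proof does not use the rotational equations in (1)–(2) or the bound on $r_k$. It therefore applies to a spinning stick, to several simultaneous normal impulses, and to arbitrary applied couples. It does require that the impulses have no axial component.

## 5 Optimal Juggling

### 5.1 Least Kinetic Energy

Define two thresholds by

$$\tau_1^2=\frac{4\rho}{g}\sqrt{\beta^*\tan^3\beta^*},\qquad \tau_2^2=\frac{4\rho\beta^*}{g\sqrt{\cot^2\beta^*-1}}, \tag{21}$$

with $\tau_2=\infty$ when $\beta^*\ge\pi/4$. By Lemma 1, $\tau_1<\tau_2$. We call a motion *periodic* if it repeats after finitely many strikes, up to a translation and a rotation about the vertical.

**Theorem 1.** *Let $\beta^*\in(0,\pi/2)$ and $\tau>0$. The minimum of $\liminf_N\langle K\rangle_N$ over all $\tau$-admissible motions is*

$$E(\tau)=\begin{cases}
mg^2\tau^2\left(\dfrac1{24}+\dfrac{\cos^2\beta^*}{8\sin^2\theta^*}\right)+\dfrac{2J\theta^{*2}}{\tau^2},&\tau<\tau_1,\\[2.5ex]
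mg^2\tau^2\left(\dfrac1{24}+\dfrac{\cot^2\beta^*}{8}\right)+\dfrac{2J\beta^{*2}}{\tau^2},&\tau_1\le\tau\le\tau_2,\\[2.5ex]
\dfrac{mg^2\tau^2}{6}+mg\rho\,\beta^*\sqrt{\cot^2\beta^*-1},&\tau>\tau_2.
\end{cases} \tag{22}$$

*In the first case, $\theta^*\in(0,\beta^*)$ is the unique solution of*

$$\frac{\theta^*\sin^3\theta^*}{\cos\theta^*}=\left(\frac{g\tau^2\cos\beta^*}{4\rho}\right)^2 .$$

*In the three cases, the minimum is attained respectively by*

1. *the spatial rotationally symmetric orbit with $\delta^*=\tau$ and $\sin(\Delta\alpha^*/2)=\sin\theta^*/\sin\beta^*$;*
2. *the planar symmetric orbit with $\delta^*=\tau$;*
3. *the gallop with times of flight $\tau\pm\sqrt{\tau^2-\tau_2^2}$.*

*Each has $0<r<\rho\cos\beta^*<\ell/2$. It is the only periodic minimizer, up to translations, rotations about the vertical, reflections in vertical planes and shifts of time.*

*Proof.* Proposition 1 with $\sigma=\rho$ gives the lower bound $m\mathcal E_\rho$.

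**Attainment.** We first allow any $\sigma>0$. If $q^*<\tau^2$, then $q^*=q_2>q_1$ and $\theta^*=\beta^*$. Thus $\mathcal O(\tau,q^*,\theta^*)$ is always defined. By (9), its mean cost is

$$\langle L_\sigma\rangle=\frac{\tau^2}6-\frac{q^*}8+H(q^*)=\mu+\frac{\tau^2}6-\frac{(1-\kappa)q^*}8=\mathcal E_\sigma . \tag{23}$$

The last equality holds because $q^*=\tau^2$ or $\kappa=1$.

Now take $\sigma=\rho$. Then $q_i=\tau_i^2$, and evaluating (23) with Lemma 1 gives (22). To check that the impulse acts on the stick, use $q^*\ge Q(\theta^*)$ in (8):

$$r\le\rho c^2\sqrt{\frac{\theta^*}{\sin\theta^*\cos\theta^*}}<\frac{\rho c^2}{\cos\theta^*}\le\rho c .$$

The strict inequality follows from $\theta^*<\tan\theta^*$.

**Uniqueness.** Consider a periodic minimizer. Over one period, $\sum A_k=\mathcal E_\rho\sum\delta_k$ and $\sum(\delta_k-\tau)\ge0$, so $\sum D_k\le0$. The right sides of (20) sum to zero. Hence (20) is an equality for every flight.

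Since $\kappa>0$ and $W$ is strictly increasing, equality then holds in (5), (13) and (16). In particular, all strikes occur at tilt $\beta^*$. Lemma 3 gives $a+b=0$ and $\delta_k+\eta_k=2\tau$, so

$$w_k=\delta_k-\tau,\qquad w_{k+1}=\eta_k-\tau .$$

Comparing consecutive flights shows that $\eta_k=\delta_{k+1}>0$.

Lemma 2 now gives $\delta_k\delta_{k+1}=q^*$ and $\theta=\theta^*$, with rotation along the shortest arc. It also places $\mathbf u_k$ in the span of $\mathbf n_k$ and $\mathbf n_{k+1}$. Since $a+b=0$,

$$\mathbf h_{k+1}-\mathbf h_k=\frac{q^*c}{4\sin^2\theta^*}(\mathbf n_{k+1}-\mathbf n_k).$$

The motion therefore has the form (7), except that each azimuthal step could be either $\Delta\alpha$ or $-\Delta\alpha$. These steps coincide when $\theta^*=\beta^*$.

Suppose that $\theta^*<\beta^*$ and that the step changes sign at $t_k$. Then $\mathbf n_{k+1}=\mathbf n_{k-1}$. The jump of $\dot{\mathbf n}$ is a nonzero vector in the plane $\Pi$ spanned by $\mathbf n_k$ and $\mathbf n_{k+1}$. By (2), $\mathbf I_k\in\Pi$. But

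$$\mathbf I_k/m=\mathbf u_k-\mathbf u_{k-1}+\tau\mathbf e_z,\qquad \mathbf u_k,\mathbf u_{k-1}\in\Pi .$$

Thus $\Pi$ is vertical. Two distinct axes of tilt $\beta^*$ in a vertical plane make the angle $2\beta^*$, which contradicts $\theta^*<\beta^*$. ∎

### 5.2 Trade-off Between Translation and Rotation

Varying $\sigma$ separates the two parts of the kinetic energy.

**Theorem 2.** *Let a $\tau$-admissible motion satisfy $\limsup_N\langle|\dot{\mathbf n}|^2\rangle_N\le\omega^2$, where $\omega>0$. Then*

$$\liminf_N\frac{\langle|\mathbf v|^2\rangle_N}{g^2}\ \ge\ \begin{cases}
\dfrac{\tau^2}{12}+\dfrac{\tau^2\cos^2\beta^*}{4\sin^2(\omega\tau/2)},&\omega\tau\le2\beta^*,\\[2.5ex]
\dfrac{\tau^2}{12}+\dfrac{\tau^2\cot^2\beta^*}{4},&\omega\tau>2\beta^*,\ \beta^*\ge\pi/4,\\[2.5ex]
\dfrac{\tau^2}{3}+\dfrac{\beta^{*2}(\cot^2\beta^*-1)}{\omega^2},&\omega\tau>2\beta^*,\ \beta^*<\pi/4.
\end{cases} \tag{24}$$

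*The three bounds are attained by $\mathcal O(\tau,\tau^2,\omega\tau/2)$, $\mathcal O(\tau,\tau^2,\beta^*)$ and $\mathcal O(\tau,4\beta^{*2}/\omega^2,\beta^*)$, respectively, provided that the pattern has $r\le\ell/2$.*

*Proof.* Let $V$ and $\Omega$ be the averages of $|\mathbf v|^2$ and $|\dot{\mathbf n}|^2$ on the indicated pattern. By (9), $V$ is the right side of (24). Also, $\Omega=\omega^2$ in the first and third cases, and $\Omega<\omega^2$ in the second. This proves attainment.

Suppose $\sigma$ is such that (18) selects the indicated pattern. Then (23) gives $2\mathcal E_\sigma=V+\sigma^2\Omega$, whatever the value of $r$. Proposition 1 implies

$$\liminf_N\langle|\mathbf v|^2\rangle_N\ge V+\sigma^2(\Omega-\omega^2).$$

In the first case, choose $\sigma$ so that $Q(\omega\tau/2)=\tau^2$. Then $\tau^2\le q_1<q_2$, and the required pattern is selected. In the third case, choose $\sigma$ so that $q_2=4\beta^{*2}/\omega^2<\tau^2$. In the second case, $q_2=\infty$ and $q_1\le\tau^2$ for all small $\sigma$, so we let $\sigma\to0$. ∎

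**Remark 3.** Every orbit of [4] attains the first line of (24), with $\tau=\delta^*$ and $\omega=2\theta/\delta^*$. Its mean translational energy can therefore be lowered only by striking more often, by increasing the mean rotational energy, or by leaving the class of Definition 1.

### 5.3 Stabilization of the Optimal Motion

Feedback for the rotationally symmetric orbits is designed in [4]. The gallops are stabilized in [5] within their plane. The next result also covers disturbances out of the plane, and is proved in the Appendix.

**Proposition 2.** *For $\tau\ge\tau_1$, the minimizer of Theorem 1 can be made locally exponentially orbitally stable in three dimensions, using single normal impulses applied on the stick at tilt $\beta^*$. Every closed-loop motion that starts sufficiently near it has mean time of flight $\tau$ and mean kinetic energy $E(\tau)$.*

## 6 Numerical Example

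We evaluate the formulas for the stick used in [4], which has $m=0.1$ kg, $\ell=0.5$ m and $J=m\ell^2/12$, with $g=9.81$ m/s². For $\beta^*=\pi/3$, the only threshold is $\tau_1=0.371$ s. For $\beta^*=\pi/6$, the thresholds are $\tau_1=0.137$ s and $\tau_2=0.148$ s.

| $\beta^*$ | $\tau$ (s) | Optimal motion | $E(\tau)$ (J) | Planar symmetric orbit (J) |
|---|---|---|---|---|
| $\pi/3$ | 0.20 | spatial, $\Delta\alpha^*=1.37$ rad | 0.091 | 0.146 |
| $\pi/3$ | 0.60 | planar symmetric | 0.301 | 0.301 |
| $\pi/6$ | 0.25 | gallop, flights 0.452 s and 0.048 s | 0.205 | 0.269 |
| $\pi/6$ | 0.60 | gallop, flights 1.182 s and 0.018 s | 0.682 | 1.447 |

The orbit simulated in [4] has $\beta^*=\pi/3$, $\delta^*=0.6$ s and $\Delta\alpha^*=2\pi/3$. Its mean kinetic energy is 0.345 J. At the same tilt bound and strike rate, this can be reduced to 0.301 J and no further.

## 7 Special Cases

### 7.1 Slow Juggling of a Steep Stick

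Let $\beta^*<\pi/4$ and $\tau>\tau_2$. By (9) and (10), the least mean cost of a rotationally symmetric pattern with time of flight $\delta^*$ is $\delta^{*2}/24+H(\delta^{*2})$. This increases with $\delta^*$, so the best such pattern with $\delta^*\ge\tau$ is the planar one with $\delta^*=\tau$. Its energy $E_{\rm sym}$ is given by the middle line of (22). Subtraction gives

$$E_{\rm sym}(\tau)-E(\tau)=\frac{mg^2(\cot^2\beta^*-1)(\tau^2-\tau_2^2)^2}{8\tau^2}>0,$$

and

$$\lim_{\tau\to\infty}\frac{E_{\rm sym}(\tau)}{E(\tau)}=\frac{1+3\cot^2\beta^*}{4}.$$

This limit is unbounded as $\beta^*\to0$. In the gallop, two strikes in quick succession cancel each other's horizontal impulses, so the large horizontal velocity lasts only for the short flight. The point of application is $r=\rho\sqrt{\cos2\beta^*}$, independently of $\tau$.

### 7.2 A Lower Limit on Every Flight

Suppose that the juggler must keep $\delta_k\ge\tau$ for every $k$. Then the rotationally symmetric orbit $\mathcal O(\tau,\tau^2,\theta(\tau^2))$ minimizes the mean kinetic energy for all $\beta^*$ and $\tau$.

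To prove this, take $\sigma=\rho$, $\mu=\mu(\tau^2)$ and $\kappa=\kappa(\tau^2)$, where $\kappa$ may now exceed $1$. Equations (6), (14) and (15) do not use (12), and they give

$$A_k\ge\mu\eta+\frac{\kappa}{8}\delta\eta^2+\frac{\delta^3}{24}.$$

Since $\delta\ge\tau$, we have $\delta^3\ge\tau^2\delta$ and $\delta\eta^2\ge\tau\eta^2\ge2\tau^2\eta-\tau^2\delta$. By (5), $\eta\ge\delta+w_{k+1}-w_k$. Therefore

$$A_k\ge\left[H(\tau^2)+\frac{\tau^2}{24}\right]\delta_k+\left(\mu+\frac{\kappa\tau^2}4\right)(w_{k+1}-w_k).$$

The end terms are controlled exactly as in Proposition 1. The stated orbit attains the resulting bound by (9). It has $r<\rho c$ by the estimate in Theorem 1, since $\tau^2\ge Q(\theta(\tau^2))$.

### 7.3 Fast Juggling and Steady Precession

Take $\sigma=\rho$. The arithmetic–geometric mean inequality in (10) gives $H(q)\ge\rho c\,\theta/\sin\theta>\rho c$, where $\theta=\theta(q)$. By (23),

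$$E(\tau)>g\sqrt{mJ}\,\cos\beta^*\qquad\text{for every }\tau>0. \tag{25}$$

As $q\to0$, substituting $q=Q(\theta)$ in (10) gives $H(q)\to\rho c$, and the proof of Lemma 1 gives $H'(q)\to c^2/24$. Hence

$$E(\tau)=g\sqrt{mJ}\,\cos\beta^*+\frac{mg^2(1+\cos^2\beta^*)}{24}\,\tau^2+o(\tau^2).$$

A bouncing point mass can be kept aloft with arbitrarily little kinetic energy by striking it often enough. A tilted stick cannot, and (25) is the sharp floor.

In this limit $\Delta\alpha^*\to0$ and $r\to\rho\cos^2\beta^*$. The optimal orbits thus approach the steady precession on a hoop in [4, Eq. (49)], with its free parameter fixed at $p^2=\ell/(2\rho\cos^2\beta^*)$.

## 8 Conclusions

We have found the least mean kinetic energy of a stick juggled by normal impulses, under a bound on the tilt at the strikes and a bound on the mean strike rate. A rotationally symmetric orbit is optimal exactly when $\tau\le\tau_2$, which always holds if $\beta^*\ge\pi/4$. Otherwise the optimal motion is a gallop. Every rotationally symmetric orbit is optimal for the trade-off between translation and rotation.

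The results concern the mean energy of the stick. They do not address peak speeds, axial friction or the effort of the manipulator. The short flight of a gallop may also be too brief for a given robot. Section 7.2 settles the case in which no flight may be shorter than $\tau$. The optimum remains open when the shortest permitted flight lies between the short flight of the gallop and $\tau$.

## Appendix – Spatial Stabilization of the Planar Minimizers

We prove Proposition 2 by the impulse controlled Poincaré map method used in [3, 4]. Place the orbit in the $xz$ plane. Consider the map that takes the inertial-frame state before an odd strike, together with the next two inputs, to the state before the next odd strike. The orbit is a fixed point of this map. The map is smooth nearby, because the tilt reaches $\beta^*$ at the nonzero rate $\omega_k=2\beta^*/\delta_k$.

By reflection symmetry, the linearization splits into an in-plane part and an out-of-plane part. We show that each can be steered to zero.

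**In-plane part.** The impulse magnitude $I$ and the moment $Ir$ are independent inputs. As in the dead-beat design of [2], choose $Ir$ to give the nominal angular velocity after each strike. All flights then have their nominal durations.

The errors $\tilde{\mathbf v}$ and $\tilde{\mathbf h}-t\tilde{\mathbf v}$ are constant in flight. Changing $I$ at strike $k$ adds an arbitrary multiple of $(\mathbf f_k,-t_k\mathbf f_k)$ to this pair. The vectors $\mathbf f_1=\mathbf f_3$ and $\mathbf f_2=\mathbf f_4$ are independent, and the strike times are distinct. The four available vectors therefore span the four-dimensional error space.

**Out-of-plane part.** The state is $(h_y,v_y,n_y,\dot n_y)$ and the input is $I_y$. In flight, the linearized equations are

$$\ddot h_y=0,\qquad \ddot n_y=-\omega_k^2n_y .$$

A strike adds $I_y/m$ to $v_y$ and $rI_y/J$ to $\dot n_y$. The flight matrices of the two blocks are

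$$B_k=\begin{bmatrix}1&\delta_k\\0&1\end{bmatrix},\qquad G_k=\begin{bmatrix}\cos2\beta^*&\omega_k^{-1}\sin2\beta^*\\-\omega_k\sin2\beta^*&\cos2\beta^*\end{bmatrix}.$$

Their upper right entries are nonzero and $r>0$, so each block is controllable with two strikes. The only eigenvalue of $B_2B_1$ is $1$. The matrix $G_2G_1$ has determinant $1$ and trace

$$2\cos^22\beta^*-\left(\frac{\omega_1}{\omega_2}+\frac{\omega_2}{\omega_1}\right)\sin^22\beta^*<2,$$

so $1$ is not one of its eigenvalues. Every left eigenvector of the combined system therefore belongs to a single block, and cannot annihilate the input matrix. By the Hautus test [6], the combined system is controllable.

The full linearization is thus stabilizable. A stabilizing linear feedback makes the fixed point of the smooth map locally exponentially stable. The nominal inputs satisfy $I>0$ and $0<r<\ell/2$, so nearby inputs do too. The durations and costs of the flights converge to their nominal values, and so do their averages. ∎
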